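# On the Reversibility and Sensitivity of Success Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Success conditioning reweights a policy toward the actions that pay off. Its values converge to an optimum that depends on the initial policy only through its support. We ask what becomes of the remaining information in the initial policy, and show that it is never lost but can be strongly amplified. Once actions that cannot lead to a reward are removed, the update is invertible, and a global change of coordinates turns the iteration on a Markov decision process (MDP) into independent bandit updates. We then determine the exact worst-case local Lipschitz constant of the iterates with respect to the initial policy, in log-probabilities and uniformly over iterations. For horizon $H$ and initial Q-values within a factor $\kappa$ of optimal, it equals $((1+2\log\kappa)^H-1)/\log\kappa$. For MDPs whose immediate rewards are at least a fraction $r$ of the optimal Q-values, a horizon-free bound exists if and only if $r>e^{-1/2}$.

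## 1 Introduction

Success conditioning (SC) runs a policy, keeps the trajectories that succeed, and imitates them. With general rewards, it multiplies the probability of each action by the action's expected return and renormalizes.

The update underlies rejection sampling fine-tuning [1] and expectation-maximization methods for control [2]. In fine-tuning, the initial policy is a pretrained model, and a task often has many optimal solutions. The initial policy then decides which solution is learned, so it matters how the iterates depend on it.

Russo [3] showed that one SC step solves a $\chi^2$ trust-region problem and is conservative in that sense. Štrupl et al. [4] and Brun and Sun [5] proved that the values of the iterates converge to the optimum, and gave rates. These results each describe a single run. We compare runs: can two different initial policies merge under SC, and how far can two nearby ones separate?

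In this work, we answer both questions. Runs with the same support never merge, provided that every action can lead to a reward. SC is in fact globally conjugate to its single-period version, with the optimal Q-values as rewards (Theorem 1). Separation is governed by the number
$$\rho=1+2\log\kappa-r\kappa,$$
where $\kappa$ bounds the ratio of optimal to initial Q-values and $r$ is a lower bound on the share of an optimal Q-value that is paid immediately. The worst-case amplification over horizon $H$ is exactly $2(1+\rho+\dots+\rho^{H-1})$ (Theorem 2). Exponential amplification also occurs with two actions per state and with all initial probabilities and values bounded below by a constant (Theorem 3).

The closest results concern other dynamics or other perturbations. Losert and Akin [6] proved that the discrete replicator map of a matrix game with positive payoffs is a diffeomorphism. Müller and Cayci [7] identified the limit of the natural policy gradient flow in terms of its initial policy. Štrupl et al. [8] studied the continuity of goal-conditioned imitation in the transition kernel. Appendix A compares these works with ours.

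## 2 Problem Description

We use the model of [5]. An MDP has a finite set $\mathcal S'$ of decision states, an absorbing state that pays nothing, and a finite action set $\mathcal A(s)$ at each $s\in\mathcal S'$. Rewards are $R(s,a)\in[0,1]$, transition probabilities are $P(s'\mid s,a)$, and the discount factor is $\gamma\in[0,1]$. All sums over states range over $\mathcal S'$.

Let $\Pi$ be the set of stationary policies and $\Pi^\circ$ the subset with full support. SC never adds an action to the support, so $\mathcal A(s)$ can be read as the support of the initial policy. For $\pi\in\Pi$, let $P_\pi$ be the induced transition matrix on $\mathcal S'$. The value and Q-functions satisfy
$$V_\pi(s)=\sum_a\pi(a\mid s)Q_\pi(s,a),\qquad Q_\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_\pi(s').$$
Their maxima over $\Pi$ are $V^*$ and $Q^*$. A pair $(s,a)$ is *optimal* if $Q^*(s,a)=V^*(s)$.

**Assumption 1.**

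1. For every $\pi\in\Pi$, the spectral radius of $\gamma P_\pi$ is less than one.
2. $Q_\pi(s,a)>0$ for all $(s,a)$, for one and hence for every $\pi\in\Pi^\circ$.

The first condition covers discounted MDPs and MDPs that terminate under every policy. The second holds after one SC step whenever the initial values are positive, because that step deletes the actions with zero Q-value. The probabilities of the deleted actions cannot be recovered in general.

### 2.1 The Success Conditioning Map

SC iterates the map $T:\Pi^\circ\to\Pi^\circ$ given by
$$(T\pi)(a\mid s)=\frac{\pi(a\mid s)Q_\pi(s,a)}{V_\pi(s)}.$$
Write $\pi_k=T^k\pi_0$, $V_k=V_{\pi_k}$ and $Q_k=Q_{\pi_k}$. We use one earlier result [5, Lemma 1 and Theorem 1]: under Assumption 1, for every $\pi_0\in\Pi^\circ$,
$$V_k\text{ and }Q_k\text{ are nondecreasing in }k\text{ and converge to }V^*\text{ and }Q^*.\tag{1}$$

Define $Z_k(s)=\prod_{j<k}V_j(s)$ and $Z_k(s,a)=\prod_{j<k}Q_j(s,a)$. Unrolling the update, as in [5], gives
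$$\pi_k(a\mid s)=\frac{\pi_0(a\mid s)Z_k(s,a)}{Z_k(s)},\qquad Z_k(s)=\sum_a\pi_0(a\mid s)Z_k(s,a).\tag{2}$$

### 2.2 Motivation from Single-Period MDPs

We compare policies by their log-probabilities:
$$d(\pi,\pi')=\max_{s,a}\,\bigl|\log\pi(a\mid s)-\log\pi'(a\mid s)\bigr|.$$
If every action terminates the process, then $\pi_k(a\mid s)\propto\pi_0(a\mid s)R(s,a)^k$. Each step adds a fixed vector to the log-odds. The initial policy can therefore be read off any iterate, and $d(\pi_k,\pi_k')$ stays within a factor of two of $d(\pi_0,\pi_0')$. In a general MDP, the multipliers $Q_k$ depend on the policy at other states, and neither property is apparent.

### 2.3 Perturbations of the Initial Policy

Let $\pi_0$ move along a smooth curve, and let $\partial$ denote the derivative along it. The *direction* of the perturbation is $\xi=\partial\log\pi_0$. It can be any array with $\sum_a\pi_0(a\mid s)\xi(s,a)=0$ for all $s$. The *sensitivity* of SC at $\pi_0$ is
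$$\Lambda=\sup_{k\ge0}\ \max_{\|\xi\|_\infty\le1}\ \|\partial\log\pi_k\|_\infty .$$
This is the supremum over $k$ of the local Lipschitz constant of $T^k$ at $\pi_0$ in the metric $d$.

Set $u_k(s)=\partial\log Z_k(s)$ and $u_k(s,a)=\partial\log Z_k(s,a)$, so that $u_0=0$. Differentiating (2) gives
$$u_k(s)=\sum_a\pi_k(a\mid s)\bigl(\xi(s,a)+u_k(s,a)\bigr),\qquad \partial\log\pi_k(a\mid s)=\xi(s,a)+u_k(s,a)-u_k(s).\tag{3}$$

For a fixed pair $(s,a)$, define the row vector of *conditioned transitions*
$$K_j(s')=\frac{\gamma P(s'\mid s,a)V_j(s')}{Q_j(s,a)},\qquad \|K_j\|_1=1-\frac{R(s,a)}{Q_j(s,a)}.$$
Then $\partial\log Q_j(s,a)=K_j\,\partial\log V_j$. Viewing $u_j$ as a column vector indexed by states and summing by parts, we obtain for $k\ge1$
$$u_k(s,a)=\sum_{j=0}^{k-1}K_j(u_{j+1}-u_j)=K_{k-1}u_k-\sum_{j=1}^{k-1}(K_j-K_{j-1})u_j.\tag{4}$$

## 3 Reversibility of Success Conditioning

We first invert a single step. Proposition 1 recovers the previous value function from a Bellman equation in which the average over actions is a harmonic mean. The proof uses the scaling argument for monotone concave operators that goes back to Krasnosel'skii [9].

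**Proposition 1.** *Let Assumption 1 hold.*

1. *Let $\pi\in\Pi^\circ$ and $\sigma=T\pi$. Then $V_\pi$ is the componentwise largest positive vector $v$ such that*
$$v(s)\le\Biggl(\sum_a\frac{\sigma(a\mid s)}{R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v(s')}\Biggr)^{-1}\quad\text{for all }s.\tag{5}$$
2. *$T$ is a diffeomorphism from $\Pi^\circ$ onto an open subset of $\Pi^\circ$.*
3. *$T$ is onto if and only if $V_\pi(s)>0$ for all $\pi\in\Pi$ and $s\in\mathcal S'$.*

*Proof.* Call a nonempty set $U\subseteq\mathcal S'$ *barren* if $R(s,a)=0$ and $\gamma P(s'\mid s,a)=0$ for all $s\in U$, $a\in\mathcal A(s)$ and $s'\in\mathcal S'\setminus U$. All values vanish on a barren set, so Assumption 1 excludes such sets.

(1) Summing $\pi(a\mid s)=\sigma(a\mid s)V_\pi(s)/Q_\pi(s,a)$ over $a$ shows that $V_\pi$ satisfies (5) with equality. Let $v>0$ satisfy (5), and suppose that $t=\max_s v(s)/V_\pi(s)$ exceeds one. Let $U$ be the set of maximizers. Each denominator in (5) is at most $tQ_\pi(s,a)$. Equality requires $R(s,a)=0$ and $\gamma P(s'\mid s,a)=0$ for all $s'\in\mathcal S'\setminus U$. For $s\in U$, the left side of (5) is $tV_\pi(s)$, which forces equality for every $a$. Thus $U$ is barren, a contradiction.

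(2) By part 1, $\sigma$ determines $V_\pi$, and hence $Q_\pi$ and $\pi=\sigma V_\pi/Q_\pi$. So $T$ is injective.

Suppose that $\partial\log\pi_1=0$. By (3) and (4), $u_1(s)=\xi(s,a)+K_0u_1$ for each pair. Averaging under $\pi_0(\cdot\mid s)$ removes $\xi$. Thus $u_1(s)$ is a combination of entries of $u_1$ with nonnegative weights of total mass at most one. If $u_1\ne0$, the set on which $|u_1|$ is maximal is therefore barren. Hence $u_1=0$ and $\xi=0$. The derivative of $T$ is invertible, and the inverse function theorem applies.

(3) Suppose that all values are positive. Then $Q_\pi$ and $V_\pi$ are continuous and positive on the compact set $\Pi$, so $d(\pi,T\pi)$ is bounded. It follows that the image of $T$ is closed in $\Pi^\circ$. The image is also open and $\Pi^\circ$ is connected, so $T$ is onto.

Conversely, suppose that the zero set $U$ of some $V_{\hat\pi}$ is nonempty. For $s\in U$, choose $a_s$ in the support of $\hat\pi(\cdot\mid s)$. Then $R(s,a_s)=0$, and $\gamma P(s'\mid s,a_s)=0$ for $s'\in\mathcal S'\setminus U$. The matrix $B=(\gamma P(s'\mid s,a_s))_{s,s'\in U}$ has spectral radius $\mu<1$. For every $\pi\in\Pi^\circ$, the Collatz–Wielandt inequality gives
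$$\min_{s\in U}\,(T\pi)(a_s\mid s)\le\min_{s\in U}\frac{(BV_\pi)(s)}{V_\pi(s)}\le\mu.$$
So $T$ misses every policy that gives each $a_s$ probability greater than $\mu$. ∎

The harmonic mean is concave. Undoing an SC step therefore amounts to a convex program: maximize $\sum_s v(s)$ subject to (5).

Theorem 1 extends Proposition 1 to the whole run. Let $L$ be the single-period update with rewards $Q^*$, so that $(L\pi)(a\mid s)\propto\pi(a\mid s)Q^*(s,a)$. Define
$$\Omega(\pi_0)(a\mid s)\ \propto\ \pi_0(a\mid s)\prod_{j=0}^\infty\frac{Q_j(s,a)}{Q^*(s,a)}.\tag{6}$$
This is the limit of $L^{-k}T^k\pi_0$, in the manner of Koenigs' linearization [10].

**Theorem 1.** *Let Assumption 1 hold. The products in (6) converge to positive limits, locally uniformly in $\pi_0$ and together with their first derivatives. The map $\Omega$ is a $C^1$ diffeomorphism from $\Pi^\circ$ onto an open subset of $\Pi^\circ$, and*
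$$\pi_k=\Omega^{-1}\bigl(L^k\,\Omega(\pi_0)\bigr)\quad\text{for all }k\ge0.$$
*Moreover, $\Omega$ is onto if and only if $T$ is onto.*

To prove this, we identify $\pi\in\Pi^\circ$ with the class $w=[\log\pi]$ in the vector space $X=\prod_s\mathbb R^{\mathcal A(s)}/\mathbb R\mathbf 1$. Let $\tau=[\log Q^*]$ and $g(w)=\log(Q_\pi/Q^*)$. Then
$$Lw=w+\tau,\qquad Tw=w+\tau+[g(w)].$$
Let $\eta(w)$ be the sum of $\pi(a\mid s)$ over all pairs that are not optimal. Lemma 1 controls the nonlinear term. Lemmas and corollaries are proved in Appendix B.

**Lemma 1.** *Let Assumption 1 hold. For every $w$, $\eta(T^kw)\to0$. There are constants $\eta_0>0$, $\lambda<1$ and $C$ such that $\eta(w)\le\eta_0$ implies*
$$\|g(w)\|+\|Dg(w)\|\le C\eta(w)\qquad\text{and}\qquad\eta(Tw)\le\lambda\eta(w).$$

*Proof of Theorem 1.* Fix a point of $X$. By Lemma 1 and continuity, some iterate of $T$ maps a compact neighborhood of it into $\{\eta\le\eta_0\}$. On this neighborhood, $g(T^jw)$ and $Dg(T^jw)$ decay geometrically and uniformly.

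The derivative $DT^k(w)$ is the ordered product of the matrices $I+[Dg(T^jw)]$ for $j<k$. Each factor is invertible by Proposition 1, and the deviations from $I$ are summable. Hence $DT^k$ converges uniformly to an invertible limit. By the chain rule, $\sum_j g(T^jw)$ converges locally in $C^1$, which proves the claim about (6).

The maps $\Omega_k=T^k-k\tau$ therefore converge locally in $C^1$ to $\Omega$, and $D\Omega$ is everywhere invertible. Taking limits in $\Omega_k(Tw)=\Omega_{k+1}(w)+\tau$ gives $\Omega T=L\Omega$.

Suppose that $\Omega(w)=\Omega(w')$ with $w\ne w'$. Nondegenerate solutions of an equation persist under small $C^1$ perturbations. For large $k$, the map $\Omega_k$ thus takes the value $\Omega(w)$ in each of two disjoint balls around $w$ and $w'$. This contradicts the injectivity of $T^k$. So $\Omega$ is a diffeomorphism onto its open image.

If $\Omega$ is onto, so is $T=\Omega^{-1}L\Omega$. Conversely, let $T$ be onto and fix $\hat w\in X$. Let $B_k$ be the closed unit ball around $\hat w+k\tau$. The supremum of $\eta$ over $B_k$ tends to zero, and Lemma 1 gives $\|\Omega(w)-w\|=\mathcal O(\eta(w))$ when $\eta(w)\le\eta_0$. For large $k$, the map $w\mapsto\hat w+k\tau-(\Omega(w)-w)$ therefore sends $B_k$ into itself. Brouwer's theorem gives a point $w$ with $\Omega(w)=\hat w+k\tau$, and then $\Omega(T^{-k}w)=\hat w$. ∎

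Corollary 1 describes how the initial policy persists in the long run.

**Corollary 1.** *Let Assumption 1 hold.*

1. *For distinct $\pi_0,\pi_0'\in\Pi^\circ$, we have $0<\inf_k d(\pi_k,\pi_k')\le\sup_k d(\pi_k,\pi_k')<\infty$.*
2. *The iterates converge to the policy $\pi_\infty$ obtained by conditioning $\Omega(\pi_0)$ on the optimal actions at each state.*
3. *Suppose that $T$ is onto, and fix a policy whose support is exactly the set of optimal pairs. The initial policies that converge to it form a set diffeomorphic to $\mathbb R^n$, where $n$ is the number of non-optimal pairs.*

## 4 Worst-Case Sensitivity for General MDPs

We now quantify how far nearby runs can separate. Fix $H\in\{1,2,\dots\}\cup\{\infty\}$, $\kappa>1$ and $r\in[0,1/\kappa]$. Let $\mathcal C(H,\kappa,r)$ be the class of MDPs and initial policies that satisfy Assumption 1 and the following conditions:

- every trajectory is absorbed after at most $H$ actions, with no restriction when $H=\infty$;
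- $Q^*(s,a)\le\kappa Q_0(s,a)$ for all pairs;
- $R(s,a)\ge rQ^*(s,a)$ for all pairs.

The last condition is vacuous when $r=0$. The restriction $r\kappa\le1$ loses nothing, because $Q_0\ge R\ge rQ^*$. Recall that $\rho=1+2\log\kappa-r\kappa$.

By (4), amplification comes from the movement of the conditioned transitions during learning. Lemma 2 shows that the growth of the Q-values pays for all of this movement.

**Lemma 2.** *Let Assumption 1 hold. Fix a pair $(s,a)$ and omit it from the notation. For $j\ge1$,*
$$\|K_j-K_{j-1}\|_1\le2\log\frac{Q_j}{Q_{j-1}}-R\Bigl(\frac1{Q_{j-1}}-\frac1{Q_j}\Bigr).$$
*For an instance in $\mathcal C(H,\kappa,r)$ and every $k\ge1$,*
$$\|K_{k-1}\|_1+\sum_{j=1}^{k-1}\|K_j-K_{j-1}\|_1\le\rho.$$

Proposition 2 turns this into bounds for $T^k$ and its inverse. Neither bound depends on $k$ or on the numbers of states and actions.

**Proposition 2.** *Every instance in $\mathcal C(H,\kappa,r)$ satisfies $\Lambda\le2\sum_{h=0}^{H-1}\rho^h$. If $H<\infty$, then for all $k$ and $\xi$,*
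$$\|\xi\|_\infty\le2\sum_{h=0}^{H-1}(3\rho)^h\ \|\partial\log\pi_k\|_\infty.$$

*Proof.* Let $H<\infty$. The *height* $h(s)$ is the largest number of actions that can be taken from $s$ before absorption. Let $b_h$ be the supremum of $|u_j(s)|$ over all $j$ and all states of height at most $h$, with $b_0=0$. By (4) and Lemma 2,
$$|u_j(s,a)|\le\rho\,b_{h-1}\quad\text{whenever }h(s)\le h.$$

If $\|\xi\|_\infty\le1$, then (3) gives $b_h\le1+\rho b_{h-1}$ and $\|\partial\log\pi_k\|_\infty\le2(1+\rho b_{H-1})$. This is the first bound.

Suppose instead that $\|\partial\log\pi_k\|_\infty\le1$ for some $k$. At a state of height at most $h$, (3) shows that any two entries of $\xi(s,\cdot)$ differ by at most $2+2\rho b_{h-1}$. These entries have mean zero under $\pi_0$, so their absolute values obey the same bound. Hence $b_h\le2+3\rho b_{h-1}$, and the second bound follows.

For $H=\infty$, only $\rho<1$ needs a proof. Let $\|\xi\|_\infty\le1$ and $b=\max_{j\le k}\max_s|u_j(s)|$. The same estimates give $b\le1+\rho b$ and $\|\partial\log\pi_k\|_\infty\le2(1+\rho b)\le2/(1-\rho)$. ∎

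We next show that the factor $\rho$ can be approached at every level at once. In the constructions, an action is a reward together with a transition law, and it may be offered at several states. We write $Q_k(x)$, $Z_k(x)$ and $u_k(x)$ for its sequences.

A *module of height $h$* consists of:

- an undiscounted instance in $\mathcal C(h,\kappa,r)$, which is empty when $h=0$;
- a direction $\xi$ with $\|\xi\|_\infty\le1$;
- an additional *entry action* $x$, leading into the instance, with $Q^*(x)=1$, $Q_0(x)\ge1/\kappa$ and $R(x)\ge r$.

Attaching $x$ to a new state and applying Theorem 1 shows that $Z_k(x)$ decreases to a positive limit and that $u_k(x)$ converges. We call $\lim_k u_k(x)$ the *gain* of the module.

We use two operations. The *mirror* $\bar x$ is the entry action of a disjoint copy of the module with direction $-\xi$. It has $Q_k(\bar x)=Q_k(x)$ and $u_k(\bar x)=-u_k(x)$. For $c\in(0,1]$, the action $cx$ multiplies the reward and the non-absorbing transition probabilities of $x$ by $c$. It has $Q_k(cx)=cQ_k(x)$ and $u_k(cx)=u_k(x)$, and it still satisfies the conditions involving $\kappa$ and $r$.

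The construction in Proposition 3 uses many successor states that improve one at a time. While a successor improves, it carries the perturbation with a negative sign and all the others carry it with a positive sign. These signs are the worst case in (4).

**Proposition 3.** *Let $r\kappa<1$. If there is a module of height $h$ and gain $b$, then there are modules of height $h+1$ with gain arbitrarily close to $\rho(1+b)$.*

*Proof.* Let $x$ be the given entry action. Define $\ell\in(0,1)$ by $r+(1-r)\ell=1/\kappa$. Fix positive integers $m$ and $N$, and $\varepsilon>0$ with $\ell e^{4\varepsilon}<1$. Add states $y_1,\dots,y_m$, each with five actions:

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| action $a_n$ | receive $c_0$ and stop | $c_1x$ | $c_2\bar x$ | $c_3\bar x$ | $c_4x$ |
| $c_n$ | $\ell e^{\varepsilon}$ | $\ell e^{2\varepsilon}$ | $\ell e^{3\varepsilon}$ | $e^{-\varepsilon}$ | $1$ |
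| $\xi(y_i,a_n)$ | | $+1$ | $-1$ | $-1$ | $+1$ |
| $t_{i,n}$ | | $1$ | $4i-2$ | $4i$ | $4i+2$ |

Choose the initial policy so that $\pi_0(a_n\mid y_i)/\pi_0(a_{n-1}\mid y_i)=(c_n/c_{n-1})^{-Nt_{i,n}}$. Choose $\xi(y_i,a_0)$ so that $\xi(y_i,\cdot)$ has mean zero. The new entry action $x'$ pays $r$, moves to each $y_i$ with probability $(1-r)/m$, and otherwise stops.

As $N\to\infty$, we have $\pi_0(a_0\mid y_i)\to1$. For large $N$, it follows that $|\xi(y_i,a_0)|\le1$ and $V_0(y_i)\ge\ell$. Then $Q_0(x')\ge1/\kappa$ and $Q^*(x')=1$, so we have a module of height $h+1$.

*The schedule.* By (2),
$$\frac{\pi_k(a_n\mid y_i)}{\pi_k(a_{n-1}\mid y_i)}=\Bigl(\frac{c_n}{c_{n-1}}\Bigr)^{k-Nt_{i,n}}\tag{7}$$
for $n\ge2$. For $n=1$ there is an extra factor $Z_k(x)$, which lies between positive constants that do not depend on $N$. Below, $m$ is fixed, and $o(1)$ refers to the limit $N\to\infty$ followed by $\varepsilon\to0$.

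Let the $i$-th *window* be the range $(4i-1)N\le k\le(4i+1)N$. By (7), uniformly over this window, the policy at $y_{i'}$ puts mass $1-o(1)$ on

- $a_4$ if $i'<i$;
- $\{a_2,a_3\}$ if $i'=i$;
- $a_1$ if $i'>i$.

By (3), throughout the window,
$$u_k(y_i)=-(1+b)+o(1),\qquad u_k(y_{i'})=1+b+o(1)\quad(i'\ne i).\tag{8}$$

At $y_i$, the mass is on $a_2$ at the start of the window and on $a_3$ at its end. Up to $o(1)$, the value $V_k(y_i)$ thus rises from $\ell$ to $1$, and $Q_k(x')$ rises from $q_{i-1}$ to $q_i$, where
$$q_i=r+\frac{1-r}{m}\bigl(i+(m-i)\ell\bigr),\qquad q_0=1/\kappa,\qquad q_m=1.$$

*The gain.* As $k\to\infty$, each $y_i$ concentrates on $a_4$, so $u_k(y_i)\to1+b$. Let $K_j$ be the conditioned transitions of $x'$. By (4), the new gain is
$$b'=(1-r)(1+b)-\sum_{j\ge1}(K_j-K_{j-1})u_j.$$

By (3), $|u_j(y_i)|\le1+\sup_k|u_k(x)|$, independently of $N$ and $\varepsilon$. The total increase of $\log Q_k(x')$ is at most $\log\kappa$, and the windows account for $\log\kappa-o(1)$ of it. By Lemma 2, the increments of $K_j$ outside the windows contribute $o(1)$ to the sum.

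Inside a window, the total variation of $K_j$ is at most $2\log\kappa$, so we may substitute (8) and telescope. Across the $i$-th window, up to $o(1)$, the entry $K_j(y_i)$ increases by $\frac{1-r}{m}(1/q_i-\ell/q_{i-1})$ and the mass $\|K_j\|_1$ increases by $r/q_{i-1}-r/q_i$. Summing over the windows gives
$$b'=(1+b)\Biggl[(1-r)-(r\kappa-r)+\frac{2(1-r)}{m}\sum_{i=1}^m\Bigl(\frac1{q_i}-\frac{\ell}{q_{i-1}}\Bigr)\Biggr]+o(1).$$
Since $q_i-q_{i-1}=(1-r)(1-\ell)/m$, the last term in brackets tends to $2\int_{1/\kappa}^1dq/q=2\log\kappa$ as $m\to\infty$. The bracket therefore tends to $\rho$. ∎

Theorem 2 combines the two propositions.

**Theorem 2.** *For every $H$, $\kappa$ and $r$ as above,*
$$\sup_{\mathcal C(H,\kappa,r)}\Lambda\ =\ 2\sum_{h=0}^{H-1}(1+2\log\kappa-r\kappa)^h .$$
*In particular, for $r=0$ and finite $H$, the supremum is*
$$\frac{(1+2\log\kappa)^H-1}{\log\kappa}.$$
*The supremum is unchanged if the discount factor is fixed at any $\gamma\in(0,1]$. It is also unchanged if one measures only $\partial\log\pi_\infty(a\mid s)$ at optimal pairs.*

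*Proof.* Proposition 2 gives the upper bound. It applies to $\pi_\infty$ because the convergence in Theorem 1 is in $C^1$. The classes grow with $H$ and $\kappa$, and $\rho$ is continuous in $\kappa$. It therefore suffices to prove the lower bound for $H<\infty$ and $r\kappa<1$.

The action that pays $1$ and stops is a module of height $0$ and gain $0$. By Proposition 3, there are modules of height $H-1$ whose gain $b$ is arbitrarily close to $\rho+\dots+\rho^{H-1}$.

Take such a module, with entry action $x$. Add a root state with three actions: $x$, $\bar x$, and one that pays $1/2$ and stops. Give them initial probabilities $p$, $p^2$ and $1-p-p^2$. Set $\xi=1$ on $x$ and $\xi=-1$ on $\bar x$. For small $p$, the third entry of $\xi$ lies in $[-1,1]$.

The limiting probabilities of $x$ and $\bar x$ are $1/(1+p)$ and $p/(1+p)$. By (3),
$$\partial\log\pi_\infty(\bar x\mid\text{root})=-(1+b)-\frac{1-p}{1+p}(1+b)=-\frac{2(1+b)}{1+p}.$$
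Letting $p\to0$ proves the lower bound for $\gamma=1$.

For $\gamma\in(0,1)$, multiply $R(s,a)$ by $\gamma^{h(s)}$ and $P(s'\mid s,a)$ by $\gamma^{h(s)-h(s')-1}$, and send the remaining probability to the absorbing state. Under discount $\gamma$, each $Q_\pi(s,a)$ is then $\gamma^{h(s)}$ times its former value. The iterates and the conditions defining the class are unchanged. ∎

Taking $H=\infty$ and $\kappa=1/r$ removes every condition on the initial policy. Corollary 2 gives the resulting threshold.

**Corollary 2.** *Fix $r\in(0,1)$. Over all MDPs that satisfy Assumption 1 and $R\ge rQ^*$, and all $\pi_0\in\Pi^\circ$,*
$$\sup\Lambda=\begin{cases}\dfrac{2}{1-2\log(1/r)}&\text{if }r>e^{-1/2},\\[2mm]\infty&\text{otherwise.}\end{cases}$$
*In the first case, any two runs satisfy $d(\pi_k,\pi_k')\le\frac{4}{1-2\log(1/r)}\,d(\pi_0,\pi_0')$ for all $k$.*

## 5 Exponential Sensitivity for Two-Action MDPs

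The instances of Section 4 use extremely small initial probabilities and very long runs. Theorem 3 shows that exponential sensitivity requires neither, and that it changes which action is usually taken.

**Theorem 3.** *There is a constant $c>0$ with the following property. For every $n\ge1$, there are an acyclic MDP with $4n+3$ decision states and two actions per state, and two initial policies $\pi_0$ and $\pi_0'$, such that:*

1. *all initial probabilities and all Q-values lie in $[c,1]$;*
2. *the initial policies differ at only one state, and $d(\pi_0,\pi_0')\le23\cdot1.9^{-n}$;*
3. *for some pair $(s,a)$ and all $k\ge2n+2$, $\pi_k(a\mid s)\ge0.99$ and $\pi_k'(a\mid s)\le0.01$.*

The construction repeats a two-state block that approximately squares its input. Take $\gamma=1$, $M=200$, a small constant $\delta>0$, and $\ell=\delta^4$. A *gate* $G(x,\beta)$ is a state with two actions: $x$, with initial probability $\beta$, and an action that pays $\ell$ and stops. By (2), a gate $y=G(x,\beta)$ satisfies
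$$Z_k(y)=(1-\beta)\ell^k+\beta Z_k(x).\tag{9}$$

Call an action $x$ *$(t,z)$-settled* if $\ell\le Q_k(x)\le1$ for all $k$ and
$$1\le\frac{Z_k(x)}{z\,\ell^{t-1}}\le1+\ell^{k-t}\quad\text{for all }k\ge t.$$
Given $x$, let $y_1=G(x,\delta\ell)$ and $y_2=G(x,\delta\ell^2)$. Let $x^+$ be the action that pays nothing and moves to $y_1$ with probability $\delta^2$ and to $y_2$ otherwise.

**Lemma 3.** *The following holds for all sufficiently small $\delta$, uniformly in $t$. If $x$ is $(t,z)$-settled with $z\in[1/M,M]$, then $x^+$ is $(t+2,z^+)$-settled for some $z^+\in[z^2/2,\,2z^2]$. Suppose also that $\xi$ vanishes at $y_1$ and $y_2$ and that $u_k(x)$ is nondecreasing in $k$. Then $u_k(x^+)$ is nondecreasing and $u_{t+2}(x^+)\ge1.9\,u_t(x)$.*

*Proof of Theorem 3.* Fix $\delta$ as in Lemma 3, with $\delta\le1/(2M)$. Let *win* be the action that pays $1$ and stops. For $z_0\in I_0=[1/M,M]$, let $x_0$ pay nothing and move to $G(\text{win},\ell z_0)$. We differentiate with respect to $\log z_0$. By (9),
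$$Z_k(x_0)=\ell^k+\ell z_0(1-\ell^k),\qquad u_k(x_0)=1-\frac{\ell^k}{Z_k(x_0)}.$$
Thus $x_0$ is $(2,z_0)$-settled, $u_k(x_0)$ is nondecreasing, and $u_2(x_0)\ge1/2$.

Set $x_{h+1}=x_h^+$ and $z_h=\ell^{-(2h+1)}\lim_kZ_k(x_h)$. By Theorem 1, $z_h$ is continuous in $z_0$. We construct closed intervals $I_0\supseteq I_1\supseteq\cdots$ such that $z_h$ maps $I_h$ onto $[1/M,M]$ and $x_h$ is $(2h+2,z_h)$-settled on $I_h$.

Given $I_h$, Lemma 3 shows that $x_{h+1}$ is $(2h+4,z_{h+1})$-settled there. It also shows that $z_{h+1}$ takes a value at most $2/M^2\le1/M$ and a value at least $M^2/2\ge M$. By continuity, some closed subinterval $I_{h+1}$ is mapped exactly onto $[1/M,M]$.

Let $t=2n+2$. On $I_n$, Lemma 3 gives $u_t(x_n)\ge1.9^n/2$, while $\log Z_t(x_n)$ varies by at most $\log(2M^2)$. Hence $\log z_0$ varies over $I_n$ by at most
$$2\log(2M^2)\,1.9^{-n}\le23\cdot1.9^{-n}.$$
Choose $\pi_0$ and $\pi_0'$ from points of $I_n$ with $z_n=M$ and $z_n=1/M$, respectively. Since $\ell z_0\le1/2$, the quantity $\log(1-\ell z_0)$ changes by no more than $\log z_0$ does. This proves part 2.

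Let $\hat x$ enter a chain of $2n+1$ gates, each with $\beta=\ell$, whose last gate offers *win*. By (9), $Z_k(\hat x)=(1-\ell^{t-1})\ell^k+\ell^{t-1}$, so $\hat x$ is $(t,1)$-settled. Add a root that offers $x_n$ and $\hat x$ with equal initial probabilities. For $k\ge t$, the odds of $x_n$ at the root are
$$Z_k(x_n)/Z_k(\hat x)\in[z_n/2,\,2z_n].$$
They are at least $100$ in the first run and at most $1/100$ in the second, which proves part 3. There are $1+2n+(2n+1)+1$ decision states, and part 1 holds with $c=\delta^9$. ∎

## 6 Discussion and Conclusion

Theorem 1 shows that SC on a general MDP is single-period SC in other coordinates. Every iterate determines the initial policy, which can be recovered from the model by solving one convex program per step. Theorems 2 and 3 show that the two settings still differ greatly in conditioning. The sensitivity is at most $2$ for single-period MDPs and can be exponential in the horizon in general.

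The instability comes from the movement of the conditioned transitions $K_j$. Suppose that every action either stops, or pays nothing and has a single successor, as in text generation with a terminal reward. Then $K_j$ is constant, and the proof of Proposition 2 gives $\Lambda\le2H$. With random transitions, different successors can account for most of the successes at different iterations. A perturbation that they share is then counted several times.

The one-step conservatism established in [3] therefore does not make the learned behavior reproducible. In Theorem 3, two almost identical initial policies reach the same optimal value through different actions. On the other hand, the sensitivity is bounded uniformly in the number of iterations. Since $Q_j\ge Q_0$, Proposition 2 also bounds the first-order effect of an error introduced at any later iteration.

Our results concern exact tabular updates and worst-case instances. The constant $c$ in Theorem 3 is very small, and the sensitive initial policies are specially chosen. We do not know how common such sensitivity is, or whether the bound for the inverse map in Proposition 2 is sharp.

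## References

[1] H. Dong et al. RAFT: Reward ranked finetuning for generative foundation model alignment. *Transactions on Machine Learning Research*, 2023.

[2] P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation* 9, 1997.

[3] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

[4] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.

[5] M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

[6] V. Losert and E. Akin. Dynamics of games and genes: Discrete versus continuous time. *Journal of Mathematical Biology* 17, 1983.

[7] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

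[8] M. Štrupl, O. Szehr, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.

[9] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[10] G. Koenigs. Recherches sur les intégrales de certaines équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 1884.

[11] L. E. Baum and G. R. Sell. Growth transformations for functions on manifolds. *Pacific Journal of Mathematics* 27, 1968.

[12] P. F. Stebe. Invariant functions of an iterative process for maximization of a polynomial. *Pacific Journal of Mathematics* 43, 1972.

## A Comparison to Related Dynamics

**Replicator maps and growth transformations.** The diffeomorphism theorem of Losert and Akin [6] treats one simplex and a fitness that is linear in the population. SC couples many simplices through a rational fitness, and it need not be onto. On acyclic MDPs, SC is a polynomial growth transformation of the kind studied by Baum and Sell [11]. Stebe [12] constructed invariant functions for such transformations under the hypothesis that they are homeomorphisms. For SC, Proposition 1 and Theorem 1 prove injectivity on the interior and give a global normal form, including for MDPs with cycles.

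**Natural policy gradient.** Müller and Cayci [7] show that the natural policy gradient flow of a discounted MDP passes through the optimal policies of the problem regularized by KL divergence to $\pi_0$. Differentiating the regularized Bellman equation gives (3), with (4) replaced by $u(s,a)=\gamma\sum_{s'}P(s'\mid s,a)u(s')$. The sensitivity of that flow is therefore at most $2/(1-\gamma)$. By Theorem 2, SC has no bound in terms of $\gamma$ alone for any $\gamma>0$.

**Earlier analyses of conditioning.** The results of [4] and [5] control values and the probability of non-optimal actions. The geometric decay of $\eta$ in Lemma 1 is essentially the local linear convergence proved in [4]. Theorem 1 also needs the matching estimate on derivatives. The stability results of [8] vary the transition kernel, mainly near deterministic kernels, whereas we fix an arbitrary kernel and vary the initial policy.

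## B Deferred Proofs

### Proof of Lemma 1

Let $\Delta_\pi(s)=\sum_a\pi(a\mid s)(V^*(s)-Q^*(s,a))$. The Bellman equations give
$$V^*-V_\pi=(I-\gamma P_\pi)^{-1}\Delta_\pi\ \ge\ \Delta_\pi.$$
By (1), $\Delta_{\pi_k}\to0$, and hence $\eta(T^kw)\to0$.

The matrix $(I-\gamma P_\pi)^{-1}$ is bounded on the compact set $\Pi$. The derivative of $\pi(a\mid s)$ with respect to $w$ is $\mathcal O(\pi(a\mid s))$. Thus the derivative of this matrix is bounded, and both $\Delta_\pi$ and its derivative are $\mathcal O(\eta(w))$. The same estimate follows for $V^*-V_\pi$, for $Q^*-Q_\pi$, and for their derivatives.

If $\eta_0$ is small and $\eta(w)\le\eta_0$, then $Q_\pi\ge Q^*/2$, which gives the bounds on $g$ and $Dg$. After decreasing $\eta_0$, there is a $\lambda<1$ with $Q_\pi(s,a)/V_\pi(s)\le\lambda$ at every non-optimal pair. Hence $\eta(Tw)\le\lambda\eta(w)$. ∎

### Proof of Corollary 1

Give $X$ the norm $\|w\|=\max_s(\max_a w(s,a)-\min_a w(s,a))$. Then $d(\pi,\pi')\le\|w-w'\|\le2d(\pi,\pi')$. The vectors $T^kw-T^kw'$ are nonzero and converge to $\Omega(w)-\Omega(w')\ne0$. This proves part 1.

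Next, $T^kw=\Omega(w)+k\tau+o(1)$, and at each state $\tau$ is maximal exactly on the optimal actions. This proves part 2.

Prescribing $\pi_\infty$ therefore fixes the log-odds of $\Omega(w)$ among optimal actions and nothing else. These conditions define an $n$-dimensional affine subspace of $X$. When $\Omega$ is onto, the preimage of this subspace is diffeomorphic to $\mathbb R^n$. ∎

### Proof of Lemma 2

We have
$$K_j(s')-K_{j-1}(s')=\frac{\gamma P(s'\mid s,a)\bigl(V_j(s')-V_{j-1}(s')\bigr)}{Q_j}-\Bigl(1-\frac{Q_{j-1}}{Q_j}\Bigr)K_{j-1}(s').$$
By (1), this is a difference of two nonnegative vectors, and the first has mass $1-Q_{j-1}/Q_j$. Therefore
$$\|K_j-K_{j-1}\|_1\le\Bigl(1-\frac{Q_{j-1}}{Q_j}\Bigr)\Bigl(2-\frac R{Q_{j-1}}\Bigr).$$
The first claim follows from $1-1/t\le\log t$.

Sum over $j$ and add $\|K_{k-1}\|_1=1-R/Q_{k-1}$. The total is at most
$$1+2\log\frac{Q_{k-1}}{Q_0}-\frac R{Q_0}\ \le\ 1+2\log t-rt,\qquad t=\frac{Q^*}{Q_0}\in[1,\kappa].$$
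Since $r\kappa\le1$, the last expression increases on $[1,\kappa]$, so it is at most $\rho$. ∎

### Proof of Corollary 2

If $R\ge rQ^*$, every initial policy satisfies $Q^*\le Q_0/r$. The instances in question thus form the class $\mathcal C(\infty,1/r,r)$, for which $\rho=2\log(1/r)$. Theorem 2 gives the supremum.

For the last claim, consider the path of initial policies proportional to $\pi_0^{1-\theta}(\pi_0')^{\theta}$, for $\theta\in[0,1]$. Along it, $\|\xi\|_\infty\le2d(\pi_0,\pi_0')$. Integrating the bound on $\partial\log\pi_k$ completes the proof. ∎

### Proof of Lemma 3

Write $A\approx B$ if $A=(1+\mathcal O(\delta))B$, with an implied constant that depends only on $M$. We have $Z_t(x)\le2M\ell^{t-1}$, and $Z_k(x)\approx z\ell^{t-1}$ for $k\ge t+1$. By (9),
$$Z_t(y_1)\approx\ell^t,\qquad Z_k(y_1)\approx\delta z\ell^t\quad(k\ge t+1),$$
$$Z_t(y_2)\approx\ell^t,\qquad Z_{t+1}(y_2)\approx\ell^{t+1},\qquad Z_k(y_2)\approx\delta z\ell^{t+1}\quad(k\ge t+2).$$
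Taking ratios gives $V_t(y_1)\approx\delta z$, $V_t(y_2)\approx\delta^4$, $V_{t+1}(y_1)\approx1$ and $V_{t+1}(y_2)\approx\delta z$. Hence
$$Q_t(x^+)\approx\delta^3z,\qquad Q_{t+1}(x^+)\approx\delta z,\qquad K_t(y_1)\approx K_{t+1}(y_2)\approx1,$$
where $K_j$ refers to $x^+$.

For every $k$, $Q_k(x^+)$ lies between $V_k(y_1)$ and $V_k(y_2)$, which both belong to $[\ell,1]$. Therefore
$$V_k(y_1)V_k(y_2)\le Q_k(x^+)\le V_k(y_1)V_k(y_2)/\ell.$$
The upper bound and $Q_k(x^+)\ge\ell$ give $Z_t(x^+)\approx\ell^t$. The lower bound and $Q_k(x^+)\le1$ give $\prod_{k\ge t+2}Q_k(x^+)\approx1$. Writing $Z_\infty$ for the limit of $Z_k$, we conclude that
$$z^+:=\frac{Z_\infty(x^+)}{\ell^{t+1}}\approx z^2.$$

For $k\ge t+2$ and $i\in\{1,2\}$, (9) also gives
$$\frac{Z_k(y_i)}{Z_\infty(y_i)}\le1+\ell^{k-t}+\frac{\ell^k}{\delta z\ell^{t+1}}=1+\ell^{k-t-2}\Bigl(\ell^2+\frac{\delta^3}{z}\Bigr).$$
The ratio $Z_k(x^+)/Z_\infty(x^+)$ is at least one and at most the product of these two ratios. For small $\delta$, that product is at most $1+\ell^{k-t-2}$. This proves the first claim.

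For the second claim, let $p_k^i=\pi_k(x\mid y_i)$. These sequences are nondecreasing because $Q_k(x)\ge\ell$. By (3), $u_k(y_i)=p_k^i\,u_k(x)$, which is a product of nonnegative nondecreasing sequences. Every term of the first sum in (4) is therefore nonnegative, and $u_k(x^+)$ is nondecreasing.

By (2) and the estimates above, $p_t^1$ and $p_{t+1}^2$ are $\mathcal O(\delta)$, while $p_{t+1}^1\approx p_{t+2}^2\approx1$. Keeping two terms of (4) gives
$$u_{t+2}(x^+)\ge\Bigl[K_t(y_1)\bigl(p_{t+1}^1-p_t^1\bigr)+K_{t+1}(y_2)\bigl(p_{t+2}^2-p_{t+1}^2\bigr)\Bigr]u_t(x)\ge\bigl(2-\mathcal O(\delta)\bigr)u_t(x).$$
For small $\delta$, this is at least $1.9\,u_t(x)$. ∎
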